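\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\problemdef}[3]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\underline{#1}\\[4pt]\textbf{Input:} #2\\ \textbf{Question:} #3
\end{minipage}}\end{center}}
\newcommand{\QB}{$q$-CBCCT}
\newcommand{\LE}{\textsc{List Equations}}
\newcommand{\vs}{v_{\#}}
\newcommand{\ps}{p_{\#}}
\DeclareMathOperator{\sgn}{sgn}

\title{How Many Matches May the Champ Lose?\\
Limits of Fixed-Parameter Bribery in Challenge the Champ Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{challenge the champ tournament}, the initial champ keeps the title only by beating all $n$ challengers. Chaudhary, Molter, and Zehavi showed that bribing the challengers optimally is fixed-parameter tractable in the number of distinct bribe values, and also in the number of distinct probability values. We determine how far these two theorems extend when the champ plays all $n$ matches and needs only $q$ wins. As in their work, numbers are encoded in binary.

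One permitted loss is too many for the first theorem: for $3\le q\le n-1$, the problem is NP-hard even if every bribe costs one. The second theorem extends to one loss. However, for $2\le q\le n-2$ the problem is W[1]-hard in the number $k$ of probability values. It can be solved in $|I|^{O(k)}$ time, but under the Exponential Time Hypothesis not in $f(k)|I|^{o(k/\log k)}$ time. For the majority quota, both hardness results hold with all probabilities within $3/n$ of $1/2$. We also classify the remaining quotas. The main tools are a formula for the curvature of the winning probability and a decomposition of the square of a number with $k$ small digits into $O(k\log k)$ convex functions of small linear forms.
\end{abstract}

\section{Introduction}

Few competitions demand a perfect record. A team can qualify after a defeat, and a candidate can be elected against some opposition. Challenge the champ tournaments are an exception, since the initial champ is out after one loss. The champ's winning probability is therefore a product, and its logarithm is additive over the matches. The algorithms for bribery in these tournaments~\cite{CMZ,MGKM} rely on this product form. We study how much of their tractability remains when the champ is allowed to lose.

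\paragraph{Our Setting.}
In \textsc{Constructive Bribery for Challenge the Champ Tournaments} (CBCCT), each of $n$ challengers offers a list of prices, and each price buys a certain probability that the champ wins that match. The question is whether a given budget suffices for the champ to win all matches with probability at least $t$. The problem is due to Mattei et al.~\cite{MGKM}. Chaudhary, Molter, and Zehavi~\cite{CMZ} proved the following.
\begin{itemize}
\item CBCCT is weakly NP-hard, and W[1]-hard in the number of players.
\item It is fixed-parameter tractable (FPT) in the number $\vs$ of distinct bribe values.
\item It is FPT in the number $\ps$ of distinct probability values.
\end{itemize}
Both algorithms solve a mixed integer linear program (MILP) whose number of integer variables depends only on the parameter.

We keep the input and change the winning condition. In \QB{}, the champ plays all challengers and needs at least $q=q(n)$ wins. The case $q=n$ is CBCCT. For every quota, the matches are independent, their order is irrelevant, and the winning probability can be computed in polynomial time. In particular, the dependence on the seeding, which~\cite{CMZ} names as the main obstacle to extending the MILPs to cup tournaments, does not arise.

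\paragraph{Our Contribution.}
We classify \QB{} for both parameters, as shown in Table~\ref{tab}. In each of its W[1]-hard entries with parameter $k$, the problem can be solved in $|I|^{O(k)}$ time, where $|I|$ is the input size. Under the Exponential Time Hypothesis (ETH), it cannot be solved in $f(k)|I|^{o(k/\log k)}$ time for any function $f$. In all our hard instances, each challenger accepts just one nonzero bribe. The reductions use the binary encoding of the probabilities.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Wins needed & Parameter $\vs$ & Parameter $\ps$\\\hline
$q=n$ & FPT~\cite{CMZ} & FPT~\cite{CMZ}\\
$q=n-1$ & NP-hard for $\vs=2$ (Thm.~\ref{thm:unit}) & FPT (Thm.~\ref{thm:oneloss})\\
$3\le q\le n-2$ & NP-hard for $\vs=2$ (Thm.~\ref{thm:unit}) & W[1]-hard, XP (Thms.~\ref{thm:prob}, \ref{thm:xp})\\
$q=2$ & W[1]-hard, XP (Thms.~\ref{thm:two}, \ref{thm:small}) & W[1]-hard, XP (Thms.~\ref{thm:prob}, \ref{thm:xp})\\
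$q=1$ & FPT (Thm.~\ref{thm:small}) & FPT (Thm.~\ref{thm:small})
\end{tabular}
\caption{The complexity of \QB{}. Each condition on $q$ is assumed for all large $n$.}
\label{tab}
\end{table}

\noindent\emph{Number of distinct bribe values.}
With unit prices, CBCCT is solved by sorting the challengers. One permitted loss makes this case NP-hard. The reason is that the winning probability can then imitate a concave quadratic function of rank one.

\smallskip\noindent\emph{Number of distinct probability values.}
Concavity is harmless for this parameter, and we obtain an FPT algorithm for one loss. With two losses, the winning probability can also imitate a \emph{convex} quadratic function of rank one. Our main result is that this single square makes it nearly optimal, under ETH, to try all possibilities for how often each probability value is used.

\smallskip\noindent\emph{Number of integer variables.}
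The step from one loss to two also limits the MILP method unconditionally. Consider MILPs, of any size, that describe exactly how often each probability value can occur in a solution. With one loss, $\ps$ integer variables suffice. With two losses, there are unit-price instances with $\ps=O(k)$ that need $\Omega(k\log(n/k))$ of them (Theorem~\ref{thm:milp}).

\paragraph{Application to Campaign Management.}
In~\cite{CMZ}, CBCCT is also interpreted as a campaign in which money raises the probability of each voter's consent and unanimity is required. The quota $q=\lfloor n/2\rfloor+1$ gives the same campaign under majority rule. Our hardness results for both parameters hold for this quota even if every probability, before and after spending, is within $3/n$ of $1/2$.

\paragraph{Other Related Works.}
Allocating a budget among the components of a $q$-out-of-$n$ system is a classical question in reliability theory~\cite{DLR}. The closest hardness result that we know is by Chen et al.~\cite{CXXGS}, for elections in which a bribed vote is counted only with some probability. Their reduction writes a $d$-\textsc{Sum} instance into both the prices and the probabilities, so it bounds neither of our parameters.

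Herrmann~\cite{Her} proved that integer quadratic programming is W[1]-hard in the number of variables, and Ari and Hildebrand~\cite{AH} give an ETH lower bound. In their reductions, the rank of the nonconvex term grows with the parameter. Here we have rank one, and all variables must have small domains because they count players. Packing many variables into one square goes back to the NP-hardness proofs of Pardalos and Vavasis~\cite{PV} and Matsui~\cite{Mat}. To do so with few auxiliary variables, we borrow the dyadic blocks of on-line multiplication~\cite{FS} and the evaluation and interpolation step of Toom--Cook multiplication. The parity argument in Theorem~\ref{thm:milp} is the midpoint lemma of Lubin, Vielma, and Zadik~\cite{LVZ}.

\section{Problem Setting and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $b(S)=\sum_{i\in S}b_i$. A function on an interval of integers is \emph{convex} if its successive differences are nondecreasing. Input numbers are rational and encoded in binary unless we say otherwise.

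\begin{definition}[Bribery]
The \emph{bribe vector} of a challenger is a list of pairs, each consisting of a \emph{bribe value} (or price) in $\mathbb N$ and a \emph{probability value} in $[0,1]$. The first bribe value is $0$, and both coordinates increase along the list. A \emph{bribery} selects one pair for each challenger, and its \emph{cost} is the sum of the selected bribe values. Its \emph{count vector} records how often each probability value is selected.
\end{definition}

For $y\in[0,1]^n$, let $W_q(y)$ be the probability of at least $q$ wins in $n$ independent matches with winning probabilities $y_1,\dots,y_n$. This is a symmetric multilinear polynomial, and it is nondecreasing in every coordinate. The \emph{winning probability} $W$ of a bribery is $W_q$ evaluated at the selected probability values. It depends only on the count vector and can be computed by dynamic programming.

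Fix a function $q$ with $q(n)\in[n]$ that is computable in time polynomial in $n$.

\problemdef{CBCCT with Quota $q$ (\QB)}
{Bribe vectors for $n$ challengers, a budget $B\in\mathbb N$, and a threshold $t\in[0,1]$.}
{Is there a \emph{solution}, that is, a bribery of cost at most $B$ with $W\ge t$?}

A condition such as $2\le q\le n-2$ in a theorem is meant to hold for all sufficiently large $n$. Whenever one of our reductions would produce fewer challengers, its source instance has a bounded number of candidate solutions and is solved directly. The \emph{majority quota} is $q=\lfloor n/2\rfloor+1$.

\begin{lemma}\label{lem:gap}
Given an instance with $t>0$, we can modify it in polynomial time, without changing its solutions or parameters, so that $t$ and all probability values lie in $(0,1)$. We can also compute a rational $\gamma>0$ such that every bribery of the new instance has $|W-t|\ge\gamma$.
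\end{lemma}
\begin{proof}
Let $D$ be a common denominator of $t$ and the probability values, and let $\gamma=D^{-n}/6$. Then $t$ and all winning probabilities are multiples of $6\gamma$. Replace the probability values $0$ and $1$ by $2\gamma/n$ and $1-2\gamma/n$. This changes every winning probability by at most $2\gamma$. Finally, replace $t$ by $t-3\gamma$.
\end{proof}

\paragraph{Parameterized Complexity.}
A problem with parameter $k$ is in FPT if it can be solved in $f(k)|I|^{O(1)}$ time, and in XP if it can be solved in $|I|^{f(k)}$ time, for a computable $f$. A W[1]-hard problem is not in FPT unless $\mathrm{FPT}=\mathrm{W[1]}$. The notation $O_k(\cdot)$ hides a factor that is a computable function of $k$. We use ETH through the following standard consequence~\cite{IPZ,CFG}: for some $\delta>0$, \textsc{3-Coloring} on $\nu$-vertex graphs of maximum degree four cannot be solved in $O(2^{\delta\nu})$ time.

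\section{Hardness Results}

We first determine which quadratic functions the winning probability can imitate. This gives the hardness for unit prices at once. We then prove the parameterized lower bounds.

\paragraph{Curvature of the Winning Probability.}
Let $n=2m\ge4$ and $2\le q\le n-1$. Put $w=q-1$ and $r=n-q$, so that $w,r\ge1$ and $w+r=n-1$. Consider a point with $m$ coordinates equal to $\alpha$ and $m$ coordinates equal to $\beta$, where $\alpha,\beta\in(0,1)$. At this point, let $D_\alpha$ and $D_\beta$ be the partial derivatives of $W_q$ in a coordinate of the indicated kind. Let $D_{\alpha\alpha}$, $D_{\alpha\beta}$, and $D_{\beta\beta}$ be the mixed derivatives in two different coordinates. Define
\begin{align*}
\kappa(\alpha,\beta)&=D_{\beta\beta}D_\alpha^2-2D_{\alpha\beta}D_\alpha D_\beta+D_{\alpha\alpha}D_\beta^2,\\
\Delta(p)&=p\,(r^2+wr-2w)-(1-p)(w^2+wr-2r).
\end{align*}

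\begin{lemma}\label{lem:curv}
We have $D_\alpha,D_\beta>0$ and $\kappa(\alpha,\beta)=(\beta-\alpha)^2G(\alpha,\beta)$, where $G$ is a polynomial such that $G(p,p)$ has the sign of $\Delta(p)$ for every $p\in(0,1)$.
\end{lemma}
\begin{proof}
Let $\ell_p=1-p+pz$. The derivative of $W_q$ in $y_i$ is the probability of exactly $w$ wins in the other matches. It is therefore positive and equals the coefficient of $z^w$ in $\prod_{j\ne i}\ell_{y_j}$. Differentiating once more replaces one factor by $z-1$.

For a polynomial $F(z)$, let $\langle F\rangle$ be the coefficient of $z^w$ in $\ell_\alpha^{m-2}\ell_\beta^{m-2}F$. With $h_0=\langle\ell_\alpha\ell_\beta\rangle$ and $h_1=\langle z\ell_\alpha\ell_\beta\rangle$, we have
\begin{gather*}
D_\alpha=(1-\beta)h_0+\beta h_1,\qquad D_\beta=(1-\alpha)h_0+\alpha h_1,\\
D_{\beta\beta}=\langle(z-1)\ell_\alpha^2\rangle,\qquad
D_{\alpha\beta}=\langle(z-1)\ell_\alpha\ell_\beta\rangle,\qquad
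D_{\alpha\alpha}=\langle(z-1)\ell_\beta^2\rangle.
\end{gather*}
Thus $\kappa=\langle(z-1)(D_\alpha\ell_\alpha-D_\beta\ell_\beta)^2\rangle$. Since $D_\alpha\ell_\alpha-D_\beta\ell_\beta=(\beta-\alpha)(h_1-h_0z)$, we can take
\[
G=\langle(z-1)(h_1-h_0z)^2\rangle .
\]

Now let $\alpha=\beta=p$. Then $h_0=\binom{n-2}{w}p^w(1-p)^{r-1}$ and $h_1=\binom{n-2}{w-1}p^{w-1}(1-p)^r$, so $h_1-h_0z$ is a positive multiple of $w(1-p)-rpz$. The coefficient of $z^j$ in $\ell_p^{n-4}(w(1-p)-rpz)^2$ is $p^j(1-p)^{n-2-j}\gamma_j$, where
\[
\gamma_j=w^2\binom{n-4}{j}-2wr\binom{n-4}{j-1}+r^2\binom{n-4}{j-2}.
\]
Let $\Gamma=(n-4)!/(w!\,r!)$. For $j=w,w-1,w-2,w-3$, the number $\binom{n-4}{j}/\Gamma$ equals
\[
r(r-1)(r-2),\qquad wr(r-1),\qquad w(w-1)r,\qquad w(w-1)(w-2),
\]
respectively, including the cases in which it vanishes. Substitution gives $\gamma_w=-\Gamma wr(r^2+wr-2w)$ and $\gamma_{w-1}=-\Gamma wr(w^2+wr-2r)$. Hence $G(p,p)$ is a positive multiple of
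\[
p^{w-1}(1-p)^r\gamma_{w-1}-p^w(1-p)^{r-1}\gamma_w=\Gamma wr\,p^{w-1}(1-p)^{r-1}\Delta(p).\qedhere
\]
\end{proof}

The next lemma constructs challengers with two probability values each, $y_i$ without a bribe and $y_i'$ with a bribe. We write $W(S)$ for the winning probability when exactly the challengers in $S$ are bribed.

\begin{lemma}\label{lem:sim}
Let $n=2m\ge6$. Suppose that $\sigma=+1$ and $2\le q\le n-2$, or that $\sigma=-1$ and $3\le q\le n-1$. Given integers $b_1,\dots,b_n,c_1,\dots,c_n,\theta$, we can compute in polynomial time rationals $0<y_i<y_i'<1$ and $t\in(0,1)$ such that for all $S\subseteq[n]$ with $|S|\le m$,
\[
W(S)\ge t\quad\Longleftrightarrow\quad |S|=m\ \text{ and }\ \sigma\, b(S)^2+c(S)\ge\theta .
\]
Challengers with the same pair $(b_i,c_i)$ receive the same pair $(y_i,y_i')$. For the majority quota, all probability values are within $3/n$ of $1/2$.
\end{lemma}
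\begin{proof}
We first choose $p\in(0,1)$ with $\sgn\Delta(p)=\sigma$. If $\sigma=+1$, then $r\ge2$, so $r^2+wr-2w\ge4$. Since $w^2+wr-2r\le n^2$, the choice $p=1-1/n^2$ works. If $\sigma=-1$, then $w\ge2$, and $p=1/n^2$ works by symmetry. For the majority quota we have $w=m$ and $r=m-1$, and
\[
\Delta(\tfrac12)=-m-\tfrac12<0,\qquad \Delta(\tfrac12+\tfrac1m)=3m-\tfrac{17}2+\tfrac3m>0 .
\]
In this case we use one of these two values of $p$ instead.

Set $\alpha=p$ and $\beta=p+\eta$. By Lemma~\ref{lem:curv}, $G(p,p+\eta)$ is a polynomial in $\eta$ whose constant term has sign $\sigma$. Its coefficients can be computed in polynomial time. So we can compute $\eta\in(0,1/n)$ with polynomially many bits such that $\beta<1$ and $\kappa=\kappa(\alpha,\beta)$ has sign $\sigma$. For $\varepsilon>0$ and rationals $\rho_i$ to be chosen, let
\[
y_i=\alpha+\varepsilon D_\beta b_i,\qquad y_i'=\beta+\varepsilon D_\alpha b_i+\varepsilon^2\rho_i .
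\]

Let $|S|=m$ and $T=b([n])$, and expand $W(S)$ in powers of $\varepsilon$. By symmetry, the constant term $W_0$ does not depend on $S$. Neither does the coefficient of $\varepsilon$, which is $D_\alpha D_\beta T$. By multilinearity, the coefficient of $\varepsilon^2$ is
\begin{multline*}
D_\beta\rho(S)+\tfrac12D_{\beta\beta}D_\alpha^2\Bigl(b(S)^2-\sum_{i\in S}b_i^2\Bigr)+D_{\alpha\beta}D_\alpha D_\beta\, b(S)\bigl(T-b(S)\bigr)\\
+\tfrac12D_{\alpha\alpha}D_\beta^2\Bigl(\bigl(T-b(S)\bigr)^2-\sum_{i\notin S}b_i^2\Bigr).
\end{multline*}
Collecting terms, this equals
\[
D_\beta\rho(S)+\tfrac{\kappa}{2}\,b(S)^2+A_0+\sum_{i\in S}(A_1b_i+A_2b_i^2)
\]
for explicit rationals $A_0,A_1,A_2$ that depend on neither $S$ nor the $\rho_i$. We set
\[
\rho_i=\frac{|\kappa|c_i/2-A_1b_i-A_2b_i^2}{D_\beta},\qquad
t=W_0+\varepsilon D_\alpha D_\beta T+\varepsilon^2\Bigl(A_0+\tfrac{|\kappa|}2\bigl(\theta-\tfrac12\bigr)\Bigr).
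\]
Then, for $|S|=m$,
\begin{equation}\label{eq:exp}
W(S)-t=\tfrac{|\kappa|}{2}\,\varepsilon^2\Bigl(\sigma b(S)^2+c(S)-\theta+\tfrac12\Bigr)+(\text{terms of degree at least $3$ in }\varepsilon).
\end{equation}

It remains to choose $\varepsilon$. Call the sum of the absolute values of the coefficients of a polynomial its norm. The norm of $W_q$ is at most $3^n$. Let $Y\ge1$ bound the norms of all $y_i$ and $y_i'$ as polynomials in $\varepsilon$. Then $W(S)$ has norm at most $C=(3Y)^n$ for every $S\subseteq[n]$. If $\varepsilon\le1$ and $C\varepsilon<|\kappa|/4$, the first term in~\eqref{eq:exp} determines the sign, because its bracket has absolute value at least $1/2$. This proves the equivalence for $|S|=m$.

If $|S|<m$, then monotonicity and multilinearity give $W(S)\le W_0-\eta D_\beta=t-\eta D_\beta$ at $\varepsilon=0$. The remaining requirements are $W(S)<t$ for these sets, $0<y_i<y_i'<1$, $0<t<1$, and $|y_i-p|,|y_i'-p|<1/n$. They are strict inequalities between polynomials in $\varepsilon$ of norm $2^{\mathrm{poly}}$, and they hold at $\varepsilon=0$ with slack $2^{-\mathrm{poly}}$. Both bounds are explicit and independent of $S$. Hence we can compute a suitable $\varepsilon$ with polynomially many bits.
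\end{proof}

\paragraph{Hardness for Unit Prices.}
A concave square expresses \textsc{Partition} in the usual way.

\begin{theorem}\label{thm:unit}
For $3\le q\le n-1$, \QB{} is NP-hard even if the only bribe values are $0$ and $1$. For the majority quota, this holds with all probability values within $3/n$ of $1/2$.
\end{theorem}
\begin{proof}
Given positive integers $b_1,\dots,b_{2m}$ with even sum $2T$, it is NP-hard to decide whether some $m$ of them sum to $T$~\cite[Problem SP12]{GJ}. Apply Lemma~\ref{lem:sim} with $\sigma=-1$, $c_i=2Tb_i$, and $\theta=T^2$. Let every bribe cost one, and let $B=m$. Then $S$ is a solution if and only if $|S|=m$ and $-(b(S)-T)^2\ge0$.
\end{proof}

\paragraph{Parameterized Hardness of List Equations.}
Our remaining reductions start from the following problem.

\problemdef{\LE}
{An integer $N\ge1$ in unary, lists $S_0,\dots,S_{k-1}\subseteq\{0,\dots,N\}$, and a system of linear equations in $x_0,\dots,x_{k-1}$ with integer coefficients.}
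{Does the system have a solution with $x_i\in S_i$ for all $i$?}

\begin{lemma}\label{lem:list}
\LE{} is W[1]-hard when parameterized by $k$. Under ETH, it cannot be solved in $f(k)|I|^{o(k)}$ time for any function $f$.
\end{lemma}
\begin{proof}
To find an $s$-clique in a graph on $\{0,\dots,\nu-1\}$, use variables $x_1,\dots,x_s$ that range over the vertices. For $i<j$, add a variable $x_{ij}$ with list $\{a+\nu b:\{a,b\}\text{ is an edge}\}$ and the equation $x_{ij}=x_i+\nu x_j$. This proves W[1]-hardness.

For the second claim, we reduce from \textsc{3-Coloring} on a $\nu$-vertex graph of maximum degree four. Fix a constant $s$, let $L=\lceil\nu/s^2\rceil$, and divide the vertices into $s$ groups of size at most $sL$. Split the edges between each two groups into \emph{packets} of $L$ edges, where the last packet may be smaller. Each group is incident with at most $4s+s$ packets. So we can greedily label the packets with elements of $[10s]$ such that packets incident with the same group have different labels. If group $i$ has a packet with label $c$, let $j(i,c)$ be the other group of that packet. Otherwise, let $j(i,c)=i$.

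Let $Q_c$ be the least power of the $c$th prime that is at least $9^L$, and let $Q=\prod_{c\in[10s]}Q_c$. Let $E_c\in\{0,\dots,Q-1\}$ be $1$ modulo $Q_c$ and $0$ modulo the other factors. For each packet, number the colorings of its endpoints by distinct nonnegative integers below $9^L$.

A \emph{local coloring} of group $i$ colors the group and its neighbors so that no edge with an endpoint in the group is monochromatic. Its \emph{code} is the element of $\{0,\dots,Q-1\}$ whose residue modulo $Q_c$ is the number of the coloring that it induces on the group's packet with label $c$. If there is no such packet, the residue is $0$. For each group $i$, create a variable $x_i$ whose list consists of these codes, a variable $x_i'$ with list $\{0,\dots,10sQ\}$, and the equation
\[
\sum_{c\in[10s]}E_c\,x_{j(i,c)}=x_i+Qx_i' .
\]
By the Chinese remainder theorem, a suitable $x_i'$ exists if and only if $x_i\equiv x_{j(i,c)}\pmod{Q_c}$ for all $c$.

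$(\Rightarrow)$: The restrictions of a proper coloring have codes that satisfy these congruences.

$(\Leftarrow)$: Given a solution, choose for each group $i$ a local coloring with code $x_i$, and color each vertex according to its own group. The local colorings of two groups agree on both endpoints of every edge between them. Hence the coloring is proper.

Each group has at most $3^{5sL}$ local colorings. The instance has $2s$ variables and is constructed in $O_s(2^{O(\nu/s)})$ time. An $f(k)|I|^{o(k)}$-time algorithm would therefore give $O(2^{\delta\nu})$ time for every $\delta>0$, by choosing $s$ large.
\end{proof}

\paragraph{Decomposing a Square.}
The function that equals $x^2$ on a list and $x^2+1$ outside it is convex. So we could test a list by comparing a convex function with a square. We have $k$ lists, however, and Lemma~\ref{lem:sim} supplies only one square. The following identity lets that square serve all lists.

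\begin{lemma}\label{lem:square}
Let $k\ge2$ be a power of two and let $N\ge1$. In $O_k(N^{O(1)})$ time, we can compute integers $M=O_k(N)$ and $U=O_k(N^2)$ with $M>N$, and $O(k\log k)$ pairs of an integer linear form $g_e$ and a convex function $\psi_e\colon\{-U,\dots,U\}\to\mathbb Z$, such that every $x\in\{0,\dots,N\}^k$ satisfies $|g_e(x)|\le U$ for all $e$ and
\[
\Bigl(\sum_{i=0}^{k-1}M^ix_i\Bigr)^2=\sum_{i=0}^{k-1}x_i^2+\sum_e\psi_e(g_e(x)).
\]
\end{lemma}
\begin{proof}
We group the mixed terms of the square into blocks. We then make each block convex by adding a small part of the diagonal terms $M^{2j}x_j^2$.

\emph{Products.} Let $H=k(2k)^kN$ and $\psi(z)=\max_{c\in\mathbb Z}(cz-Hc^2)$. This function is convex, and the maximum is attained at an integer nearest to $z/(2H)$. For integers $a,b$ with $|a|\le H$, the integer $b$ is nearest to $(a+2Hb)/(2H)$. Therefore
\begin{equation}\label{eq:psi}
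\psi(a+2Hb)=ab+Hb^2 .
\end{equation}

\emph{Blocks.} We assign a block $I\times J$ to each pair $0\le i<j<k$. If $j=i+1$, the block is $\{i\}\times\{j\}$. Otherwise, let $s$ be the largest power of two with $\lfloor j/s\rfloor-\lfloor i/s\rfloor\ge2$. Let $I$ and $J$ be the intervals of the form $\{as,\dots,as+s-1\}$ that contain $i$ and $j$. All pairs in $I\times J$ are assigned this same block, so the blocks partition the pairs. By maximality of $s$, we have $\lfloor j/s\rfloor-\lfloor i/s\rfloor\le3$. Hence there are at most $3k/s$ blocks of side length $s$, and the side lengths sum to $O(k\log k)$. Every block satisfies
\begin{equation}\label{eq:sep}
\max I+\max J\le2\min J-1 .
\end{equation}

\emph{Constants.} Choose a positive integer $R$ such that for every $s\in[k]$, the quadratic form on the left of~\eqref{eq:psd} is positive semidefinite (here $0^0=1$). Completing squares over the rationals gives
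\begin{equation}\label{eq:psd}
R\sum_{a=0}^{s-1}\xi_a^2-\sum_{\tau=0}^{2s-2}\Bigl(\sum_{a=0}^{s-1}\tau^a\xi_a\Bigr)^2=\frac1C\sum_{a=0}^{s-1}\mu_{s,a}\,\lambda_{s,a}(\xi)^2,
\end{equation}
with integer linear forms $\lambda_{s,a}$, integers $\mu_{s,a}\ge0$, and one positive integer $C$ for all $s$. These data depend only on $k$. Set $M=3kCHR$.

\emph{One block.} Fix a block $I\times J$ of side length $s$. Let $X_I(\tau)=\sum_{a<s}\tau^ax_{\min I+a}$, and define $X_J$ likewise. The product $X_IX_J$ has degree at most $2s-2$ in $\tau$, so Lagrange interpolation gives
\[
2\sum_{(i,j)\in I\times J}M^{i+j}x_ix_j=2M^{\min I+\min J}X_I(M)X_J(M)=\sum_{\tau=0}^{2s-2}\omega_\tau X_I(\tau)X_J(\tau),
\]
where
\[
\omega_\tau=2M^{\min I+\min J}(-1)^\tau\binom M\tau\binom{M-\tau-1}{2s-2-\tau}.
\]
Put $\Omega=2M^{2\min J-1}$. By~\eqref{eq:sep}, we have $|\omega_\tau|\le2M^{\max I+\max J}\le\Omega$. Moreover, $|X_I(\tau)|\le H$ for $0\le\tau\le2s-2$. Equations~\eqref{eq:psi} and~\eqref{eq:psd} now yield
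\begin{align}
2\sum_{(i,j)\in I\times J}M^{i+j}x_ix_j+\Omega HR\sum_{j\in J}x_j^2
={}&\sum_\tau|\omega_\tau|\,\psi\bigl(\sgn(\omega_\tau)X_I(\tau)+2HX_J(\tau)\bigr)\notag\\
&+\sum_\tau(\Omega-|\omega_\tau|)\,H\,X_J(\tau)^2\notag\\
&+\frac{\Omega H}{C}\sum_a\mu_{s,a}\,\lambda_{s,a}\bigl((x_j)_{j\in J}\bigr)^2.\label{eq:block}
\end{align}
The right side has fewer than $5s$ terms. Each is a convex function of an integer linear form whose absolute value is $O_k(N^2)$. The functions are integer-valued, since $\min J\ge1$ and hence $C$ divides $\Omega$.

\emph{All blocks.} Subtract the left sides of~\eqref{eq:block}, over all blocks, from $(\sum_iM^ix_i)^2$. All mixed terms cancel. An index $j$ lies in the set $J$ of at most $k$ blocks, so the remaining coefficient of $x_j^2$ is an integer that is at least
\[
M^{2j}-2kHR\,M^{2j-1}>0 .
\]
We set aside one copy of each $x_j^2$. The rest gives $k$ further convex terms.
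\end{proof}

We next put this identity into the form that the reductions need.

\begin{lemma}\label{lem:normal}
From an instance $I$ of \LE{} with $k$ variables, we can compute the following in $O_k(|I|^{O(1)})$ time: $K=O(k\log k)$ positive integers $U_j$, written in unary, with even sum $2m$; convex functions $\varphi_j\colon\{0,\dots,U_j\}\to\mathbb Z$; integer linear forms $a,u,d$ on $\mathbb Z^K$; and an integer $a_0$. With
\[
\Phi(z)=\sum_j\varphi_j(z_j),\qquad Z=\Bigl\{z\in\prod_j\{0,\dots,U_j\}:\ \sum_jz_j=m,\ a(z)=a_0\Bigr\},
\]
they have the following properties.
\begin{itemize}
\item If $I$ is a yes-instance, then some $z\in Z$ has $\Phi(z)=d(z)=u(z)^2$.
\item If $I$ is a no-instance, then every $z\in Z$ has $\Phi(z)>u(z)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Add variables with list $\{0\}$ until $k\ge2$ is a power of two, and apply Lemma~\ref{lem:square}. The vector $z$ has the following coordinates.
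\begin{itemize}
\item Each $x_i\in\{0,\dots,N\}$ is a coordinate. Its function is $x_i^2$ on $S_i$ and $x_i^2+1$ elsewhere. This function is convex, since its second differences are at least $2-2=0$.
\item For each $e$, there is a coordinate $v_e\in\{0,\dots,2U\}$ with function $\psi_e(v_e-U)$.
\item There are digits $\xi_0,\dots,\xi_{2k-1}\in\{0,\dots,M-1\}$, each with the zero function.
\item There is a slack coordinate in $\{0,\dots,m\}$ with the zero function, where $m$ is the sum of all previous upper bounds.
\end{itemize}
For any values of the other coordinates, the slack coordinate can be set so that $\sum_jz_j=m$. Let $u(z)=\sum_iM^ix_i$ and $d(z)=\sum_iM^i\xi_i$.

We impose the equations of $I$ and the equations $v_e=g_e(x)+U$. To merge them, choose an integer $\Gamma$ larger than the absolute value of every residual on the box $\prod_j\{0,\dots,U_j\}$. Add the equations with multipliers $1,\Gamma,\Gamma^2,\dots$ to obtain $a(z)=a_0$. On the box, this equation implies all the others, because the first nonzero residual would be divisible by $\Gamma$.

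By Lemma~\ref{lem:square}, every $z\in Z$ satisfies $\Phi(z)=u(z)^2+|\{i:x_i\notin S_i\}|$. This proves the second property. For the first, extend a solution $x$ by the values $v_e$, by the base-$M$ digits of $u(z)^2<M^{2k}$, and by the slack.
\end{proof}

\paragraph{Parameterized Hardness of \QB.}
The next two reductions use the data of Lemma~\ref{lem:normal}. We write $a_j,u_j,d_j$ for the coefficients of the three forms. Both reductions have $n=2m$ challengers $(j,s)$, where $j\in[K]$ and $s\in[U_j]$. For a set $S$ of challengers, let $z_j$ be the number of its members with first coordinate $j$. Put $\delta_{(j,s)}=\varphi_j(s)-\varphi_j(s-1)$. By convexity,
\begin{equation}\label{eq:prefix}
\delta(S)+\Phi(0)\ge\Phi(z),
\end{equation}
with equality for the \emph{prefix set} $S=\{(j,s):s\le z_j\}$. Let $\Lambda$ be an integer larger than $|\Phi(z)|+|d(z)|+u(z)^2$ on the whole box. In each reduction, $P$ is an integer so large that all prices and the budget are positive and any $m+1$ bribes exceed the budget. Both numbers need only polynomially many bits.

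\begin{theorem}\label{thm:prob}
For $2\le q\le n-2$, \QB{} is W[1]-hard when parameterized by $\ps$. Under ETH, it cannot be solved in $f(\ps)|I|^{o(\ps/\log\ps)}$ time for any function $f$. For the majority quota, both statements hold with all probability values within $3/n$ of $1/2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sim} with
\[
\sigma=+1,\qquad b_{(j,s)}=u_j,\qquad c_{(j,s)}=\Lambda a_j-d_j,\qquad\theta=\Lambda a_0 .
\]
These numbers do not depend on $s$, so $\ps\le2K$. Bribing $(j,s)$ costs $P+\Lambda a_j-d_j+\delta_{(j,s)}$, and the budget is $mP+\Lambda a_0-\Phi(0)$. Thus $S$ is a solution if and only if $|S|=m$ and
\begin{align}
\Lambda(a(z)-a_0)+u(z)^2-d(z)&\ge0,\label{eq:win}\\
\Lambda(a(z)-a_0)+\delta(S)+\Phi(0)-d(z)&\le0.\label{eq:pay}
\end{align}

$(\Rightarrow)$: Suppose that the \LE{} instance is a yes-instance. Take $z\in Z$ with $\Phi(z)=d(z)=u(z)^2$. Its prefix set has size $m$ and satisfies~\eqref{eq:win} and~\eqref{eq:pay} with equality.

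$(\Leftarrow)$: Let $S$ be a solution. By the choice of $\Lambda$, inequality~\eqref{eq:win} gives $a(z)\ge a_0$, while~\eqref{eq:prefix} and~\eqref{eq:pay} give $a(z)\le a_0$. So $z\in Z$, and the same inequalities give $\Phi(z)\le d(z)\le u(z)^2$. By Lemma~\ref{lem:normal}, the \LE{} instance is a yes-instance.

The reduction takes $O_k(|I|^{O(1)})$ time, with an absolute constant in the exponent, and $\ps=O(k\log k)$. An exponent $o(\ps/\log\ps)$ would therefore give an exponent $o(k)$ for \LE{}. Both claims follow from Lemma~\ref{lem:list}.
\end{proof}

Theorem~\ref{thm:unit} does not cover $q=2$. For this quota, we move the convex functions from the prices to the probabilities.

\begin{theorem}\label{thm:two}
For $q=2$, \QB{} is W[1]-hard when parameterized by $\vs$. Under ETH, it cannot be solved in $f(\vs)|I|^{o(\vs/\log\vs)}$ time for any function $f$.
\end{theorem}
\begin{proof}
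Apply Lemma~\ref{lem:sim} with $\sigma=+1$, $b_{(j,s)}=u_j$, $c_{(j,s)}=\Lambda a_j-\delta_{(j,s)}$, and $\theta=\Lambda a_0+\Phi(0)$. Bribing $(j,s)$ costs $P+a_j$, and the budget is $mP+a_0$. Then $\vs\le K+1$. A set $S$ is a solution if and only if $|S|=m$, $a(z)\le a_0$, and
\[
\Lambda(a(z)-a_0)+u(z)^2-\delta(S)-\Phi(0)\ge0 .
\]

$(\Rightarrow)$: The prefix set of a vector $z\in Z$ with $\Phi(z)=u(z)^2$ is a solution.

$(\Leftarrow)$: For a solution, \eqref{eq:prefix} and the choice of $\Lambda$ force $a(z)=a_0$, and then $\Phi(z)\le u(z)^2$.

Lemmas~\ref{lem:list} and~\ref{lem:normal} complete the proof as before.
\end{proof}

\paragraph{A Lower Bound for MILP Formulations.}
We say that an MILP \emph{describes} an instance if its integer variables include one variable for each probability value, and an assignment to these variables extends to a feasible point exactly when it is the count vector of a solution. We place no restriction on the size of the MILP, its coefficients, or the time needed to find it.

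Every instance is described by an MILP with $O(\ps\log n)$ integer variables: write the counts in binary and exclude each unwanted bit string by one inequality. For $q=n-1$, the proof of Theorem~\ref{thm:oneloss} shows that $\ps$ integer variables suffice. With two losses, a logarithmic factor is unavoidable.

\begin{theorem}\label{thm:milp}
Let $2\le q\le n-2$. For every $k\ge1$ and every sufficiently large integer $M$, there is an instance of \QB{} with $n=6k(M-1)$, bribe values $0$ and $1$, and $\ps\le6k+2$, such that every MILP describing it has at least $k(\log_2M-3)$ integer variables.
\end{theorem}
\begin{proof}
Create groups $X_0,\dots,X_{k-1}$ and $Y_0,\dots,Y_{2k-1}$ of $M-1$ challengers each, and a slack group of $m=3k(M-1)$ challengers. Apply Lemma~\ref{lem:sim} with $\sigma=+1$ and $\theta=0$, where $(b,c)$ is $(M^i,0)$ on $X_i$, $(0,-M^i)$ on $Y_i$, and $(0,0)$ on the slack group. Every bribe costs one, and $B=m$.

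For an integer $0\le u<M^k$, let the base-$M$ digits of $u$ give the numbers of bribes in the groups $X_i$, and let those of $u^2$ give the numbers in the groups $Y_i$. Spend the remaining budget on the slack group. This is a solution, so we can fix a feasible point of the MILP with its count vector.

Suppose that the MILP has fewer than $k(\log_2M-3)$ integer variables. Then there are $u\ne u'$ for which all integer variables and all $3k$ digits agree in parity. The midpoint of the two feasible points is feasible. Its count vector is that of a set $S$ that takes the average of the two numbers of bribes in each group. However,
\[
b(S)^2+c(S)=\Bigl(\frac{u+u'}2\Bigr)^2-\frac{u^2+u'^2}2<0 .
\]
So every bribery with this count vector has $W<t$, a contradiction.
\end{proof}

\section{Algorithmic Results}

We now prove the upper bounds in Table~\ref{tab}. The case $t=0$ is trivial, so we assume that Lemma~\ref{lem:gap} has been applied. We use Lenstra's theorem in its oracle form.

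\begin{theorem}[{\cite[Section 6.7]{GLS}; see also~\cite{DPV}}]\label{thm:lenstra}
Let $Q\subseteq\mathbb R^k$ be a polytope that is definable by inequalities of encoding length at most $\phi$ and is given by a separation oracle. Whether $Q$ contains an integer point can be decided with $O_k(\phi^{O(1)})$ steps and oracle calls.
\end{theorem}

\paragraph{Number of Distinct Probability Values.}
Let $p_1,\dots,p_k$ be the probability values. A \emph{fractional bribery} selects a convex combination of the entries of each bribe vector. Let $X\subseteq\mathbb R^k$ be the polytope of count vectors of fractional briberies of cost at most $B$. It has a polynomial-time separation oracle by linear programming.

Finding the cheapest fractional bribery with a given integer count vector is a transportation problem, which has an integer optimum. Hence the integer points of $X$ are exactly the count vectors of briberies within the budget. This is the total unimodularity argument of~\cite{CMZ}. Testing all of the at most $(n+1)^k$ count vectors gives the following.

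\begin{theorem}\label{thm:xp}
For every quota, \QB{} can be solved in $(n+1)^{\ps}|I|^{O(1)}$ time.
\end{theorem}

With one loss, the logarithm of the winning probability is concave in the count vector.

\begin{theorem}\label{thm:oneloss}
For $q=n-1$, \QB{} is fixed-parameter tractable when parameterized by $\ps$.
\end{theorem}
\begin{proof}
Let $E$ be a common denominator of the numbers $(1-p_j)/p_j$, and let
\[
s(x)=E\Bigl(1+\sum_jx_j\frac{1-p_j}{p_j}\Bigr).
\]
This function is integral at integer points. On $X$, it takes values in $[1,R]$ for an integer $R\ge2$ with polynomially many bits. A bribery with count vector $x$ satisfies
\[
\ln W=\sum_jx_j\ln p_j+\ln s(x)-\ln E,
\]
and $|\ln W-\ln t|\ge\gamma$ by Lemma~\ref{lem:gap}.

Fix a polynomial-time computable rational approximation $L$ of $\ln$ with error at most $\zeta=\min\{1/(4R^2),\gamma/(n+3)\}$. The second differences of $\ln$ on $[R]$ are at most $-1/R^2$, so those of $L$ are at most zero. Thus the piecewise linear interpolation $\widehat L$ of $L(1),\dots,L(R)$ is concave, and
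\[
Q=\Bigl\{x\in X:\ \sum_jx_jL(p_j)+\widehat L(s(x))\ge L(Et)\Bigr\}
\]
is a polytope definable by inequalities of polynomial encoding length. To separate a point $x$, first use the oracle for $X$. Then check the one linear piece of $\widehat L$ that contains $s(x)$.

At an integer point of $X$, the total rounding error is at most $(n+2)\zeta<\gamma$. So the integer points of $Q$ are exactly the count vectors of solutions, and Theorem~\ref{thm:lenstra} applies.
\end{proof}

\paragraph{Quotas One and Two.}
The last result also shows that Theorem~\ref{thm:unit} cannot be extended to $q=2$ unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:small}
For $q=1$, \QB{} is fixed-parameter tractable in $\vs$ and also in $\ps$. For $q=2$, it can be solved in $|I|^{O(\vs)}$ time.
\end{theorem}
\begin{proof}
For $q=1$, the condition $W\ge t$ reads $\prod_i(1-y_i)\le1-t$. Let $c$ be the minimum of $1-y$ over all probability values $y$. Replace each $y$ by $c/(1-y)$ and the threshold by $c^n/(1-t)$, and answer no if the latter exceeds one. The result is an equivalent CBCCT instance with the same parameters, so the algorithms of~\cite{CMZ} apply.

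For $q=2$, we have $\ln(1-W)=A+\ln V$, where
\[
A=\sum_i\ln(1-y_i),\qquad V=1+\sum_i\frac{y_i}{1-y_i}.
\]
Round the logarithms in $A$ to rationals with total error less than $\gamma$, and call the result $\widetilde A$. By Lemma~\ref{lem:gap}, a bribery has $W\ge t$ if and only if $\widetilde A+\ln V<\ln(1-t)$.

Let $k=\vs$. We try all of the at most $(n+1)^k$ possibilities for how often each bribe value is paid, and keep those that are realizable within the budget. For each of them, the corresponding briberies are the vertices of a transportation polytope. The affine map $(\widetilde A,V)$ sends this polytope to a polygon, possibly degenerate. Since $\widetilde A+\ln V$ is concave, its minimum is attained at a vertex of the polygon. It therefore suffices to find one bribery for each such vertex and to evaluate $W$ exactly.

Every edge of the polygon is parallel to the image of an edge of the polytope. Every edge of the polytope is parallel to the alternating incidence vector of a cycle in the bipartite graph of challengers and bribe values. These cycles have length at most $2k$, so we can list them in $(nk)^{O(k)}$ time. The lines through the origin orthogonal to their nonzero images divide the plane into $(nk)^{O(k)}$ sectors. Take one linear objective from the interior of each sector and minimize it by a minimum-cost flow computation. Every vertex of the polygon is the unique minimizer of one of these objectives.
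\end{proof}

\section{Conclusion}

We determined how far the two tractability theorems of Chaudhary, Molter, and Zehavi~\cite{CMZ} extend when the champ needs only $q$ wins. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, among the ranges in Table~\ref{tab}:
\begin{itemize}
\item tractability in the number of bribe values holds exactly for $q=1$ and $q=n$;
\item tractability in the number of probability values holds exactly for $q=1$, $q=n-1$, and $q=n$.
\end{itemize}

Three questions remain open. First, the exponents in our upper and lower bounds differ by a logarithmic factor, which arises only in Lemma~\ref{lem:square}. A decomposition with $O(k)$ terms would close this gap. Second, our reductions use probabilities with polynomially many bits, and we do not know whether majority bribery with unit prices stays NP-hard for probabilities in unary. Third, we leave open the combined parameter $\vs+\ps$ for $3\le q\le n-2$. Theorem~\ref{thm:milp} excludes MILP descriptions with a bounded number of integer variables in this case, but it does not exclude other algorithms.

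\end{document}
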